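\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ball}{\mathbb B}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\I}{\mathrm I}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\clip}{clip}

\title{Chained forecaster with clipping and the minimax complexity of non-linear bandits on an arbitrary action set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the non-linear bandit problem, a learner minimizes convex Lipschitz losses over a convex set. It sees one noisy value per round and may query slightly outside the set. Known guarantees depend on the set through a prox-function chosen by hand, and matching lower bounds exist only for special sets.

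We identify the geometric quantity that governs this problem. Let $H_r(\delta)$ be the smallest metric entropy at scale $\delta$ that the set can have after fewer than $r$ directions are factored out, and let $\Lambda(\eps)=\sup_{r,\,\delta\ge\eps}r\delta^2H_r(\delta)$. For every centrally symmetric set and finite-variance losses, the minimax number of rounds needed for average regret $\eps$ is $\Lambda(\eps)/\eps^4$. This holds up to logarithmic factors in the bound and in the scale, and up to an additive term that depends only on $\eps$. Without symmetry, the same entropies describe the complexity up to a polynomial change of accuracy. If the losses have only a moment of order $1+\alpha$, a chained forecaster that clips the observed values keeps the same geometric factor for every $\alpha\in(0,1]$.
\end{abstract}

\section{Introduction}

\subsection{Non-linear bandits}

A multi-armed bandit is a problem with linear losses on a simplex. Its non-linear version allows convex losses on any compact convex set $\cS\subset\R^n$; see \cite{lattimore} for a survey. We use the model of Gasnikov et al.\ \cite{gasnikov} and Dorn et al.\ \cite{dorn}. The losses are random convex functions whose laws may be chosen adversarially, and they are defined on a neighbourhood of $\cS$. In this section the Lipschitz constant, the noise level and the radius of $\cS$ equal one, and logarithmic factors are omitted.

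\subsection{Algorithms based on one-point gradient estimates}

The method of Flaxman et al.\ \cite{flaxman} reaches average regret $\eps$ on the Euclidean ball in $n^2\eps^{-4}$ rounds. Mirror descent needs $n^{3-2/p}\eps^{-4}$ rounds on the $l_p$ ball, $1\le p\le2$, and this dependence on $n$ was conjectured to be unimprovable \cite{gasnikov}. Dorn et al.\ \cite{dorn} handle heavy tails on a general set by clipping the gradient estimate. Their bound contains a geometric factor determined by a norm and a prox-function, raised to a power that tends to infinity as the tails get heavier.

This leaves two questions. What is the correct geometric factor for a given set? Do heavy tails make it larger?

\subsection{Second-order methods and lower bounds}

For bounded losses and sub-Gaussian noise, $n^3\eps^{-2}$ rounds suffice on every convex body \cite{bjlr,hezhang}. This bound makes no use of the shape of the set. Fixed objectives, also with heavy-tailed noise, are studied in \cite{cubic}.

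On the ball, Shamir \cite{shamir} proved a lower bound of $n^2\eps^{-2}$ rounds, and Rajaraman and Han \cite{rh} raised it to $\min\{n^2\eps^{-4},n^{8/3}\eps^{-2}\}$. He and Zhang \cite{hezhang} consider bounded losses and feasible queries. They obtain matching bounds for the worst body with a given ratio of radii, at exponentially high confidence, and leave individual domains open at intermediate horizons.

Set-dependent bounds are known in other models. Gaussian-width designs give upper bounds for linear pure exploration \cite{katz}. The decision-estimation coefficient \cite{foster} gives general upper and lower bounds, but they differ by the entropy of the decision set, which here can be of order $n$.

\subsection{Our contributions and related works}

We answer both questions with a quantity $\Lambda(\cS,\eps)$ built from covering numbers of projections of $\cS$.
\begin{itemize}
\item Theorem \ref{th:upper} gives an algorithm that needs $\Lambda\,\eps^{-3-1/\alpha}$ rounds on every set. The factor $\Lambda$ appears to the first power for all $\alpha$. On the ball this replaces the factor $n^{(1+\alpha)/\alpha}$ of \cite{dorn} by $n^2$.
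\item Theorem \ref{th:lower} gives a lower bound for each individual set. For symmetric sets and $\alpha=1$ the two bounds match, up to an additive $\eps^{-8}$ (Corollary \ref{cor:main}). To our knowledge, no such characterization was known in this model.
\item On $l_p$ balls with $1<p<2$, the conjecture of \cite{gasnikov} for Lipschitz losses holds for $n^{-1/p}\le\eps\le n^{1/2-1/p}$. For larger $\eps$ the complexity is linear in $n$ (Corollary \ref{cor:lp}).
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{|l|l|c|c|}
\hline
Work & Set & Upper bound & Lower bound\\
\hline\hline
\cite{flaxman}, \cite{rh} & ball, $\alpha=1$ & $n^2\eps^{-4}$ & $\min\{n^2\eps^{-4},n^{8/3}\eps^{-2}\}$\\
\cite{gasnikov} & $l_p$ ball, $\alpha=1$ & $n^{3-2/p}\eps^{-4}$ & --\\
\cite{dorn} & $l_p$ ball & $(n^{3-2/p}\eps^{-4})^{\frac{1+\alpha}{2\alpha}}$ & --\\
this work & any symmetric set & $\Lambda\,\eps^{-3-1/\alpha}$ & $\Lambda\,\eps^{-4}-\eps^{-8}$\\
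\hline
\end{tabular}
\caption{Number of rounds needed for average regret $\eps$ with Lipschitz losses.}
\end{table}

The lower bounds use adaptive environments, which the model of \cite{dorn,gasnikov} allows. For $\alpha<1$ they match the upper bound in the dependence on the set, but we do not determine the exponent of $1/\eps$. The algorithm uses nets and is not computationally efficient in general.

Several ideas are borrowed. Chained exponential weights appear in \cite{gaillard}. Our use of $K$-convexity follows Milman and Pisier \cite{mp}, and combining it with Maurey's sampling is in the spirit of Milman and Szarek \cite{ms}. Lemma \ref{lem:thin} adds a saturating perturbation to a known convex function, as in \cite{shamir}. Lemma \ref{lem:round} is a version of the hidden-minimizer construction of \cite{bls}, which was used for a regret lower bound in \cite{mt} (see the account in \cite{hezhang}). Its decomposition of the posterior is related to \cite{eldan}.

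\subsection{Paper organization}

Section \ref{sec:pre} states the problem and defines $\Lambda$. Section \ref{sec:alg} analyses the algorithm, and Section \ref{sec:low} derives the lower bound from three lemmas. Section \ref{sec:ex} contains examples. The three lemmas are proved in Section \ref{sec:proofs}.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}

The norm $\|\cdot\|$ is Euclidean and $\Ball$ is its unit ball. For a subspace $V$, $P_V$ is the orthogonal projection onto $V$ and $G_V$ is a standard Gaussian vector in $V$. The least number of balls of radius $\delta$ covering $A$ is $N(A,\delta)$. For a finite symmetric set $\cN$, $\|\cdot\|_\cN$ is the gauge of its convex hull. The Frobenius and nuclear norms are $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$. Mutual information is $\I(\cdot\,;\cdot)$, and $\Var$ is the trace of a covariance matrix.

The letters $c,C$ denote positive absolute constants that may change between occurrences.

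\subsection{Problem statement}

Let $\cS$ be compact and convex with $0\in\cS\subset D\Ball$. Fix $M,B>0$ and an accuracy $0<\eps\le\min\{B,MD\}$. Put
\[
\rho=\eps/M,\qquad \ell=\ln(8nD/\rho)>2 .
\]
We write $a\lesssim b$ if $a\le\ell^Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$.

The learner queries points of a convex set $\cS^+$ with $\cS+\rho\Ball\subset\cS^+\subset2D\Ball$. Our results hold for every such $\cS^+$. Before round $t$, the environment uses the past and its own randomness to choose the law of a function $l_t(\cdot,\xi_t)$ and a perturbation $\Delta_t(\cdot)$. The learner picks $z_t\in\cS^+$, independently of $\xi_t$ given the past, and observes
\[
\phi_t=l_t(z_t,\xi_t)+\Delta_t(z_t).
\]
Write $l_t(x)=\E_\xi\, l_t(x,\xi)$. The following assumptions hold on $\cS^+$.

\begin{assumption}[Convexity] The function $l_t(\cdot,\xi)$ is convex for every $\xi$.\end{assumption}
\begin{assumption}[Moments] For a given $\alpha\in(0,1]$ and all $x$, $\E_\xi|l_t(x,\xi)|^{1+\alpha}\le B^{1+\alpha}$.\end{assumption}
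\begin{assumption}[Lipschitz] The mean loss $l_t$ is $M$-Lipschitz.\end{assumption}
\begin{assumption}[Adversarial noise] For all $x$, $|\Delta_t(x)|\le\Delta$.\end{assumption}

These follow from the assumptions of the Lipschitz case in \cite{dorn}. The \emph{average regret} is
\[
\sup_{u\in\cS}\ \frac1T\,\E\sum_{t=1}^T\big(l_t(z_t)-l_t(u)\big).
\]
Let $T^*(\cS,\eps)$ be the smallest $T$ for which some learner has average regret at most $\eps$ in every environment with $\Delta=0$.

\subsection{Quotient entropy}

For real $r,\delta>0$ define
\begin{equation}\label{eq:def}
H_r(\cS,\delta)=\min_{\dim V<r}\ln N(P_{V^\perp}\cS,\delta),\qquad
\Lambda(\cS,\rho)=\sup_{r>0,\ \delta\ge\rho}\ r\,\delta^2H_r(\cS,\delta).
\end{equation}
Thus $H_r$ is the entropy that remains after the most favourable subspace of dimension less than $r$ is factored out. The factor $r$ reflects the cost of spreading exploration over that many directions.

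\subsection{Facts about Gaussian vectors}

Let $G$ be a standard Gaussian vector.
\begin{enumerate}
\item[(F1)] If $A\subset R\Ball$ is finite, then $\E\max_{v\in A}\langle G,v\rangle\le R\sqrt{2\ln|A|}$. If $A$ is $\delta$-separated, this expectation is at least $c\delta\sqrt{\ln|A|}$ (Sudakov's inequality, see \cite{pisier}).
\item[(F2)] Let $\|\cdot\|_X$ be a norm on a subspace of $\R^n$. If $\|v(G)\|_X\le1$ and $A=\E[v(G)G^\top]$, then $\E\|AG\|_X^2\le C\ln^2(n+1)$. This is Pisier's bound on the $K$-convexity constant \cite[Chapter 2]{pisier}.
\item[(F3)] For any random element $Z$ and any map $\varphi$,
\[
|\E\langle G,\varphi(Z)\rangle|\le\sqrt{2\,\I(G;Z)\,\E\|\varphi(Z)\|^2}.
\]
Indeed, a law with mean $x$ has divergence at least $\|x\|^2/2$ from the law of $G$. Hence $\E\|\E[G|Z]\|^2\le2\I(G;Z)$; compare \cite{rz}.
\item[(F4)] Let $\xi$ be a standard normal variable independent of $\mu$. Then $\I(\mu;\mu+\xi)\le\E\mu^2/2$. If also $\E\mu=0$ and $|\mu|\le1$, then with $\mu'$ an independent copy of $\mu$,
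\[
\KL(\mu+\xi\,\|\,\xi)\le\chi^2(\mu+\xi\,\|\,\xi)=\E e^{\mu\mu'}-1\le(\E\mu^2)^2 .
\]
\end{enumerate}

\section{Chained forecaster with clipping}\label{sec:alg}

The algorithm splits $\R^n$ into logarithmically many orthogonal blocks, so that blocks of large dimension carry little entropy. It then spends equal effort on each block. In this section
\[
J=\lceil\log_2n\rceil+1,\quad \tau=\frac{\rho}{16J},\quad m=\lceil\log_2(D/\tau)\rceil,\quad \delta_i=2^i\tau,\quad \Lambda=\Lambda(\cS,\tau).
\]
The index $b=(j,i)$ runs over $0\le j<J$ and $0\le i<m$.

\begin{lemma}\label{lem:chain}
There is an orthogonal decomposition $\R^n=\bigoplus_jF_j$ with $n_j:=\dim F_j\le(m+1)2^{j+2}$, and there are finite sets $\mathcal A_b\subset F_j\cap3\delta_i\Ball$ with
\[
\ln|\mathcal A_b|\le h_b:=2\Lambda/(2^j\delta_i^2),
\]
such that every $u\in\cS$ is within $J\tau$ of a point $\bar u\in\sum_b\mathcal A_b$.
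\end{lemma}

\begin{proof}
For $j<J$ and $i\le m$, let $V_{j,i}$ attain the minimum in $H_{2^j}(\cS,\delta_i)$. Put $V_j=\sum_{j'\le j}\sum_iV_{j',i}$, $V_J=\R^n$ and $F_j=V_{j+1}\cap V_j^\perp$. Since $V_0=\{0\}$ and $n\le2^{J-1}$, this is a decomposition with the stated dimensions.

As $F_j\subset V_{j,i}^\perp$, the set $P_{F_j}\cS$ has a $\delta_i$-net $\mathcal M_{j,i}\subset F_j$ with $\ln|\mathcal M_{j,i}|\le\Lambda/(2^j\delta_i^2)$. Take $\mathcal M_{j,m}=\{0\}$ and
\[
\mathcal A_b=(\mathcal M_{j,i}-\mathcal M_{j,i+1})\cap3\delta_i\Ball .
\]
The differences of consecutive net approximations of $P_{F_j}u$ lie in these sets. They add up to a point within $\tau$ of $P_{F_j}u$.
\end{proof}

If $\Lambda=0$, then $\bar u$ does not depend on $u$ and it suffices to play $\bar u$. So assume $\Lambda>0$. For a tuple $p=(p_b)$ of distributions on the sets $\mathcal A_b$, put
\[
x(p)=\sum_b\E_{v\sim p_b}v,\qquad \mathcal P=\{p:\ x(p)\in\cS+J\tau\Ball\},\qquad \mathcal D(p,p')=\sum_b\mu_b^{-1}\KL(p_b\|p_b').
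\]
The set $\mathcal P$ is convex and compact. Let $\clip(y,\lambda)=\max\{-\lambda,\min\{y,\lambda\}\}$.

\begin{algorithm}[H]
\caption{Chained forecaster with clipping}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Blocks $F_j$, sets $\mathcal A_b$, stepsizes $\mu_b$, clipping level $\lambda$.
\STATE Let $p_1$ minimize $\mathcal D(p,\mathrm{uniform})$ over $\mathcal P$.
\FOR{$t=1,\dots,T$}
\STATE Draw $j_t$ uniformly from $\{0,\dots,J-1\}$.
\STATE Independently draw $w_{j_t}$ uniformly from the unit sphere of $F_{j_t}$, and every other $w_j$ uniformly from the unit ball of $F_j$. If $n_j=0$, set $w_j=0$.
\STATE Put $x_t=x(p_t)$, play $z_t=x_t+\tau\sum_jw_j$ and observe $\phi_t$.
\STATE Put $\hat g_t=(Jn_{j_t}/\tau)\clip(\phi_t,\lambda)\,w_{j_t}$.
\STATE Let $p_{t+1}$ minimize $\langle\hat g_t,x(p)\rangle+\mathcal D(p,p_t)$ over $\mathcal P$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

All queries lie in $\cS+(\rho/8)\Ball$. The algorithm clips the observed value, whereas \cite{dorn} clips the gradient estimate. Because clipping is monotone and each sample is convex, the resulting bias does not depend on the dimension.

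\begin{lemma}\label{lem:bias}
For $u$ and $\bar u$ as in Lemma \ref{lem:chain},
\[
\E[l_t(z_t)-l_t(u)]\le\E\langle\hat g_t,x_t-\bar u\rangle+\frac\eps4+2B\Big(\frac B\lambda\Big)^\alpha+\frac{3D\sqrt n\,\Delta}{\tau}.
\]
\end{lemma}

\begin{proof}
Condition on the past and on the environment's choice. Clipping is $1$-Lipschitz, so removing $\Delta_t$ changes $\E\langle\hat g_t,x_t-\bar u\rangle$ by at most
\[
\frac\Delta\tau\sum_j\sqrt{n_j}\,\|P_{F_j}(x_t-\bar u)\|\le\frac{3D\sqrt n\,\Delta}\tau .
\]

Now let $\Delta_t=0$, fix $\xi$ and write $f=l_t(\cdot,\xi)$. Let $w=\tau\sum_jw_j'$, where the $w_j'$ are independent and uniform in the unit balls of the $F_j$. The function $\clip(f,\lambda)$ is locally Lipschitz, and its gradient is $\mathbf 1\{|f|<\lambda\}\nabla f$ almost everywhere. The divergence theorem in each block, followed by convexity, gives
\begin{align*}
\E[\langle\hat g_t,x_t-\bar u\rangle\mid\xi]
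&=\E_w\big[\mathbf 1\{|f(x_t+w)|<\lambda\}\,\langle\nabla f(x_t+w),x_t-\bar u\rangle\big]\\
&\ge\E_w\big[\mathbf 1\{|f(x_t+w)|<\lambda\}\,\big(f(x_t+w)-f(\bar u+w)\big)\big].
\end{align*}
Average over $\xi$. By the inequalities of H\"older and Markov, dropping the indicator costs at most $2B(B/\lambda)^\alpha$. Finally, $\|z_t-x_t-w\|$ and $\|\bar u+w-u\|$ are at most $2J\tau$, and $4MJ\tau=\eps/4$.
\end{proof}

Put $W=4B^{1+\alpha}\lambda^{1-\alpha}$ and $\sigma_b=3J(\delta_i/\tau)\sqrt{(m+1)2^{j+2}}$.

\begin{lemma}\label{lem:md}
Suppose that $\Delta\le B$ and $\mu_b\lambda\sigma_b\le1$ for all $b$. Then
\[
\E\sum_{t=1}^T\langle\hat g_t,x_t-\bar u\rangle\le\sum_b\Big(\frac{h_b}{\mu_b}+C\mu_bTW\sigma_b^2\Big).
\]
\end{lemma}

\begin{proof}
We have $\bar u=x(p)$ for a tuple $p\in\mathcal P$ of point masses, and $\mathcal D(p,p_1)\le\sum_bh_b/\mu_b$. The three-point inequality of mirror descent gives
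\[
\langle\hat g_t,x_t-\bar u\rangle\le\mathcal D(p,p_t)-\mathcal D(p,p_{t+1})+\big[\langle\hat g_t,x_t-x_{t+1}\rangle-\mathcal D(p_{t+1},p_t)\big].
\]
By the Gibbs variational formula and $\ln y\le y-1$, the bracket is at most
\[
\sum_b\mu_b^{-1}\E_{v\sim p_{t,b}}\big[e^{-\mu_b\langle\hat g_t,v\rangle}-1+\mu_b\langle\hat g_t,v\rangle\big]
\le\sum_b\mu_b\,\E_{v\sim p_{t,b}}\big[\langle\hat g_t,v\rangle^2e^{\mu_b|\langle\hat g_t,v\rangle|}\big].
\]
For $v\in\mathcal A_b$ write $\langle\hat g_t,v\rangle=\clip(\phi_t,\lambda)\,\zeta$. The variable $\zeta$ depends only on the learner's draw. It is $\sigma_b$-sub-Gaussian, because a coordinate of a uniform point on the unit sphere of $F_j$ is $n_j^{-1/2}$-sub-Gaussian. Given the draw, $\E\clip(\phi_t,\lambda)^2\le\lambda^{1-\alpha}(B+\Delta)^{1+\alpha}\le W$. So the term with index $b$ has mean at most $\mu_bW\,\E[\zeta^2e^{|\zeta|/\sigma_b}]\le C\mu_bW\sigma_b^2$. Sum over $t$.
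\end{proof}

\begin{theorem}\label{th:upper}
Let Assumptions 1--4 hold with $\Delta\le\eps\tau/(12D\sqrt n)$. Run Algorithm \ref{alg} with $\lambda=B(8B/\eps)^{1/\alpha}$ and $\mu_b=\sigma_b^{-1}\sqrt{h_b/(TW)}$. Its average regret is at most $\eps$ whenever
\[
T\ \ge\ C\ell^9\ \frac{\Lambda\big(\cS,\rho/(32\ell)\big)}{\rho^2}\,\Big(\frac{8B}\eps\Big)^{\frac{1+\alpha}\alpha}.
\]
\end{theorem}

\begin{proof}
The product $\sigma_b^2h_b=72J^2(m+1)\Lambda/\tau^2=:\Gamma^2$ does not depend on $b$. Since $\sigma_b\ge1$, we have $h_b\le\Gamma^2$. Both $\lambda^2/W$ and $W/\eps^2$ are at most $(8B/\eps)^{(1+\alpha)/\alpha}$. As $J\le2\ell$ and $m\le C\ell$, the hypothesis gives
\[
T\ge C(mJ\Gamma)^2(8B/\eps)^{(1+\alpha)/\alpha}.
\]
Hence $\mu_b\lambda\sigma_b\le1$, and the bound of Lemma \ref{lem:md} is $CmJ\Gamma\sqrt{WT}\le\eps T/4$. Each of the other three terms in Lemma \ref{lem:bias} is at most $\eps/4$.
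\end{proof}

\section{Lower bound for an arbitrary action set}\label{sec:low}

\subsection{Hard environments}

In this section $B\ge MD$ and $\sigma=3B/M\ge3D$. Call a function $f$ \emph{admissible} if it is convex, $2$-Lipschitz and bounded in absolute value by $3D$ on $2D\Ball$. For admissible $f_t$ and standard normal $\xi$, the losses
\[
l_t(x,\xi)=\tfrac M6\big(f_t(x)+\sigma\xi\big)
\]
satisfy Assumptions 1--3 for every $\alpha$. Each sample is $M$-Lipschitz, so the assumptions of \cite{dorn} hold too. It suffices to force average regret above $6\rho$ for the functions $f_t$, observed with noise $\sigma\xi_t$ at points of $2D\Ball$. In Lemmas \ref{lem:thin} and \ref{lem:round}, regret refers to the $f_t$.

The first lemma turns quotient entropy into a Gaussian vector that fits inside a polytope with few vertices.

\begin{lemma}\label{lem:geom}
Let $\cS=-\cS$, $\delta\ge\rho$ and $H_r(\cS,\delta)>0$. There are subspaces $E\subset F$ with $k:=\dim E\gtrsim r$, numbers $a>0$ and $\delta'\in[\delta,D]$, and a finite symmetric set $\cN\subset P_F\cS\cap2\delta'\Ball$ such that
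\[
\E\|aG_E\|_\cN^2\le\tfrac1{12},\qquad (ka)^2\gtrsim\delta'^2\ln|\cN|,\qquad (ka)^2\gtrsim\delta^2H_r(\cS,\delta).
\]
\end{lemma}

The next lemma shows that adaptive exploration cannot avoid the product of dimension and entropy.

\begin{lemma}\label{lem:thin}
Let $F$ be a subspace, and let $r>0$, $h\ge\ln2$, $0<\omega\le1/2$ and $0<\tau\le\sigma/\omega$. Suppose that for every $V\subset F$ with $\dim V<r$ there are a standard Gaussian vector $G$ in a subspace of $F\cap V^\perp$, and a random point $U\in P_F\cS\cap\tau\Ball$ with at most $e^h$ values, such that
\[
\big(\E\langle G,U\rangle\big)^2\ge8\ell\omega\tau^2h .
\]
Then for $T\le rh\sigma^2/\tau^2$, every learner has average regret at least $c\,\omega^6\tau$ in some admissible environment.
\end{lemma}

The last lemma is used when the Gaussian vector of Lemma \ref{lem:geom} is long compared with the accuracy.

\begin{lemma}\label{lem:round}
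Let $E\subset F$, $k=\dim E$, $\Prob(aG_E\in P_F\cS)\ge11/12$ and $\rho\le\theta\le a\sqrt k\le D$. Then for $T\le k^3\min\{a,\theta\}^2\sigma^2/\theta^4$, every learner has average regret at least $c\,\theta/\ell$ in some admissible environment.
\end{lemma}

\subsection{Main result}

\begin{theorem}\label{th:lower}
Let $B\ge MD$, $\alpha\in(0,1]$ and $r,\delta>0$. Put $Q=r\delta^2H_r(\cS,\delta)$.
\begin{enumerate}
\item If $\cS=-\cS$ and $\delta\ge\ell^C\rho$, then
\[
T^*(\cS,\eps)\ \gtrsim\ \min\Big\{\frac Q{\rho^2},\ \max\{r,\sqrt Q/D\}^3\Big\}\,\frac{B^2}{\eps^2}.
\]
\item For every $\cS$, if $\delta\ge\ell^CD(\rho/D)^{1/12}$, then $T^*(\cS,\eps)\ge rH_r(\cS,\delta)\,B^2/(MD)^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume $Q>0$, so that $\delta<D$.

\emph{Part 2.} Put $F=\R^n$, $\tau=D$ and $h=H_r(\cS,\delta)$. If $\dim V<r$, then $\cS$ contains $e^h$ points whose projections on $V^\perp$ are $\delta$-separated. Let $U$ maximize $\langle G_{V^\perp},\cdot\rangle$ among them. By (F1), Lemma \ref{lem:thin} applies with $\omega=c\delta^2/(\ell D^2)$. The condition on $\delta$ makes the resulting regret exceed $6\rho$.

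\emph{Part 1.} Apply Lemma \ref{lem:geom}. Since $\|x\|\le D\|x\|_\cN$, we have $a\sqrt k\le D$. Therefore
\begin{equation}\label{eq:ka}
k^3a^2\gtrsim Q,\qquad k\gtrsim\max\{r,\sqrt Q/D\}.
\end{equation}
We claim that for every $\theta\in[\rho,\delta]$, average regret $\gtrsim\theta$ can be forced at all horizons up to some
\[
T_0\gtrsim k^3\min\{a,\theta\}^2\sigma^2/\theta^4 .
\]
The hidden exponents do not depend on $\theta$. Part 1 then follows from \eqref{eq:ka} by taking $\theta=\ell^C\rho$ with $C$ large.

If $a\sqrt k\ge\theta$, the claim follows from Lemma \ref{lem:round} and Markov's inequality. Suppose that $a\sqrt k<\theta$. We check the hypothesis of Lemma \ref{lem:thin} with $k/2$ in place of $r$. Put
\[
m=\lceil\delta'^2/\theta^2\rceil,\qquad h=\ln(1+|\cN|^m).
\]
Lemma \ref{lem:geom} gives $\theta^2h\lesssim(ka)^2$.

Let $\dim V<k/2$, $k'=\dim(E\cap V^\perp)\ge k/2$ and $G=G_{E\cap V^\perp}$. By Jensen's inequality, $\E\|aG\|_\cN^2\le1/12$. So the event $\Omega=\{\|aG\|_\cN\le1\}$ has probability at least $11/12$. On $\Omega$, let $X$ be the average of $m$ points of $\cN$ that, given $G$, are independent and have mean $aG$. Off $\Omega$, let $X=0$. Then $X\in P_F\cS$ takes at most $e^h$ values. Since $\E\|G\|^4\le3k'^2$,
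\[
\E\langle G,X\rangle=a\,\E[\|G\|^2\mathbf 1_\Omega]\ge\frac{ak'}2\ge\frac{ak}4,\qquad
\E\|X\|^4\le C\Big(a^4k^2+\frac{\delta'^4}{m^2}\Big)\le C\theta^4 .
\]
Put $U=X\,\mathbf 1\{\|X\|\le\tau\}$. By (F3), $|\E\langle G,X-U\rangle|\le C\sqrt h\,\theta^2/\tau$. This is at most $ak/8$ for $\tau=\ell^C\theta$ with $C$ large. Hence
\[
\big(\E\langle G,U\rangle\big)^2\ge(ak/8)^2\gtrsim\tau^2h .
\]
Also $\tau\lesssim\sigma$. So Lemma \ref{lem:thin} applies with $\omega=\ell^{-C}$, and gives regret $\gtrsim\theta$ up to $T_0=kh\sigma^2/(2\tau^2)$. Finally, (F3) gives $2h\tau^2\ge(ak/8)^2$, so $T_0\gtrsim k^3a^2\sigma^2/\theta^4$.
\end{proof}

\begin{corollary}\label{cor:main}
Let $\cS=-\cS$, $B\ge MD$ and $\alpha=1$. Then
\[
\ell^{-C}\,\frac{\Lambda(\cS,\ell^C\rho)}{\rho^2}-\Big(\frac D\rho\Big)^6\ \le\ \frac{\eps^2}{B^2}\,T^*(\cS,\eps)\ \le\ \ell^{C}\,\frac{\Lambda(\cS,\ell^{-C}\rho)}{\rho^2}+1 .
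\]
For $\alpha<1$ the same holds with the right side multiplied by $(8B/\eps)^{(1-\alpha)/\alpha}$.
\end{corollary}

\begin{proof}
The upper bound is Theorem \ref{th:upper}. For the lower bound, either $Q/\rho^2\le(D/\rho)^6$ or $(\sqrt Q/D)^3\ge Q/\rho^2$. Apply Theorem \ref{th:lower} and take the supremum over $r$ and $\delta$.
\end{proof}

Some additive term is needed. On the ball with Gaussian noise, the bound $n^3$ of \cite{bjlr} is smaller than $\Lambda/\rho^2\asymp n^2D^2/\rho^2$ when $n\ll D^2/\rho^2$. This is exactly the range $\Lambda/\rho^2\ll(D/\rho)^6$.

For sets without symmetry, note that $\Lambda(\cS,\rho)\le D^2\sup_rrH_r(\cS,\rho)$. So Theorem \ref{th:upper} and part 2 of Theorem \ref{th:lower} bound $T^*$ from both sides by $\sup_rrH_r$ at polynomially related scales, up to powers of $\ell$ and $B/\eps$.

\section{Examples}\label{sec:ex}

Here $M=B=1$. By (F1), $\Lambda\le Cn\,(\E\max_{x\in\cS}\langle G,x\rangle)^2$ for every set. In particular, $\Lambda\le Cn\ln N$ for a polytope in $\Ball$ with $N$ vertices.

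\begin{corollary}\label{cor:lp}
Let $\cS$ be the unit $l_p$ ball with $1\le p<2$, and let $\alpha=1$. For $n^{-1/p}\le\eps\le\ell^{-C}$,
\[
T^*(\cS,\eps)\asymp\min\big\{n\,\eps^{-4/(2-p)},\ n^{3-2/p}\eps^{-4}\big\},
\]
where the hidden exponents may depend on $p$.
\end{corollary}

\begin{proof}
Put $\varrho_k=k^{1/2-1/p}$. Keeping the $k$ largest coordinates moves a point of $\cS$ by at most $\varrho_k$. Quantizing them gives $\ln N(\cS,\delta)\lesssim\min\{n,\delta^{-2p/(2-p)}\}$ for $\eps/(32\ell)\le\delta\le1$. Theorem \ref{th:upper} now gives the upper bound.

For the lower bound, let $\dim V<n/100$ and take the $k$ coordinates with the smallest $\|P_Ve_i\|$. Consider the $2^k$ vectors $u$ with entries $\pm k^{-1/p}$ on these coordinates and zeros elsewhere. The mean of $\|P_Vu\|^2$ is at most $\varrho_k^2/100$, so at least half of them satisfy $\|P_Vu\|\le\varrho_k/7$. If two such vectors project into one ball of radius $\varrho_k/10$ in $V^\perp$, they differ in fewer than $k/16$ signs. Hence $H_{n/100}(\cS,\varrho_k/10)\ge ck$. Apply Theorem \ref{th:lower} with the largest $k\le n$ for which $\varrho_k/10\ge\ell^C\eps$.
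\end{proof}

The simplex projects onto a multiple of an $l_1$ ball of dimension $\lfloor n/2\rfloor$. So the case $p=1$ also gives its complexity, $n\eps^{-4}$.

\textbf{The quotients cannot be omitted.} Let $\cS_1$ be the product of a $k$-dimensional Euclidean ball and an $(n-k)$-dimensional $l_1$ ball. Let $\cS_2$ be the convex hull of $n/k$ mutually orthogonal $k$-dimensional balls. Both sets have dimension $n$ and Gaussian width $\asymp\sqrt k$. Factoring out the Euclidean ball shows that $\Lambda(\cS_1,\rho)\lesssim k^2+n$. The counting argument above, applied in the block least aligned with $V$, shows that $\Lambda(\cS_2,\rho)\ge cnk$ for $\rho\le1/10$. For $k=\sqrt n$ these differ by a factor $\sqrt n$.

\textbf{The margin around $\cS$ cannot be omitted.} Suppose that queries must lie in the simplex, with $n\ge8$ even. Draw $i\le n/2<j$ uniformly, and let $f(x)=-\min\{x_i,x_j\}$ be observed with standard normal noise. At every feasible point, $\E f(x)^2\le\E x_ix_j\le n^{-2}$. Comparing with $f=0$ by Pinsker's inequality, the average regret is at least $1/2-1/n-\sqrt T/(4n)$. So constant accuracy takes order $n^2$ rounds, while with the margin it takes $\lesssim n$.

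\section{Missing proofs of the lower bound section}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:geom}}

\textbf{Localization.} Let $m=\lceil\log_2(D/\delta)\rceil\ge1$, $r'=r/(2m)$ and $h_i=H_{r-ir'}(\cS,2^i\delta)$. Since $h_m=0$, there is a first index $i$ with $h_{i+1}\le h_i/2$. Put $h=h_i$, $\delta'=2^i\delta$ and $w=\delta'\sqrt h$. Then $h\ge2^{-i}h_0>0$. Hence $h\ge\ln2$, $\delta'<D$ and $w^2\ge\delta^2H_r(\cS,\delta)$.

Let $V_0$ attain the minimum in $h_{i+1}$, and put $F=V_0^\perp$ and $K=P_F\cS\cap2\delta'\Ball$. The set $P_F\cS$ is covered by at most $e^{h/2}$ balls of radius $2\delta'$. By symmetry and convexity, it is therefore covered by at most $e^{h/2}$ translates of $2K$.

From now on we work in $F$. If $V\subset F$ and $\dim V\le r'$, then $\dim(V_0+V)<r-ir'$. The definition of $h$ gives $N(P_{V^\perp}K,\delta'/2)\ge e^{h/2}$. So $K$ contains $\lceil e^{h/2}\rceil\ge2$ points whose projections on $V^\perp$ are $\delta'/2$-separated. Let $\cN_V$ consist of these points and their negatives.

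\textbf{Linearization.} Let $G=G_F$, let $v(G)$ maximize $\langle P_{V^\perp}G,\cdot\rangle$ over $\cN_V$, and put $A_V=\E[v(G)G^\top]$. Then $A_VP_V=0$, and (F1) and (F2) give
\[
\tr A_V\ge cw,\qquad \|A_V\|_*=\max_{O\text{ orthogonal}}\E\langle OG,v(G)\rangle\le Cw,\qquad \E\|A_VG\|^2_{\cN_V}\le C\ell^2 .
\]

\textbf{Spreading.} Let $\bar A$ have the least Frobenius norm in the closed convex hull of the matrices $A_V$. Let $V$ be spanned by its $\lfloor r'\rfloor$ leading right singular vectors. By minimality,
\[
\|\bar A\|_{\rm F}^2\le\tr(\bar A^\top A_V)\le\|\bar AP_{V^\perp}\|_{\rm op}\,\|A_V\|_*\le\frac{\|\bar A\|_{\rm F}}{\sqrt{r'}}\,Cw .
\]
Hence some convex combination $A$ of the $A_V$ satisfies $\|A\|_{\rm F}\le Cw/\sqrt{r'}$. By Carath\'eodory's theorem it needs at most $n^2+1$ terms. Let $\cN$ be the union of the corresponding sets $\cN_V$. Then $\ln|\cN|\lesssim h$, $\tr A\ge cw$ and $\E\|AG\|_\cN^2\le C\ell^2$.

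The singular values $s_1\ge s_2\ge\cdots$ of $A$ add up to at least $cw$. By the Cauchy--Schwarz inequality, those with index at most $c'r'$ add up to at most $cw/2$, if $c'$ is small. So $ks_k\ge cw/(2+2\ln n)$ for some $k>c'r'$.

Let $E$ be spanned by the $k$ leading left singular vectors. Since $s_k^2P_E\preceq AA^\top$, Jensen's inequality gives $\E\|s_kG_E\|_\cN^2\le C\ell^2$. Take $a=s_k/(C\ell)$ with $C$ large. Then $ka\gtrsim w$, and all the claims follow. \qed

\subsection{Proof of Lemma \ref{lem:thin}}

Fix a learner, and include its random seed in $\cF_0$. Let $\cF_t$ be generated by $\cF_0$ and the first $t$ observations, so that $z_t$ is $\cF_{t-1}$-measurable. All losses depend only on $P_Fx$, so we work in $F$.

We hide a point in directions that the learner explores little in a null environment. We then keep the law of the observations close to the null law, so that the learner does not notice where to explore.

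\textbf{The losses.} Put $s(x)=\sqrt{\tau^2+\|x\|^2}$ and $\nu(x)=x/s(x)$. For $\|g\|\le1/3$ let
\[
f_g(x)=s(x)-\tau-\tau\langle g,\nu(x)\rangle .
\]
This function is $4/3$-Lipschitz and vanishes at $0$. With $A=\mathrm{Id}-\nu\nu^\top$,
\[
v^\top\nabla^2f_g\,v=\frac{v^\top Av}s+\frac\tau{s^2}\Big(\langle\nu,g\rangle\,v^\top Av+2\langle\nu,v\rangle\,g^\top Av\Big).
\]
Since $(\tau/s)^2\,\mathrm{Id}\preceq A\preceq\mathrm{Id}$, we have $|\langle\nu,v\rangle|\le(s/\tau)\sqrt{v^\top Av}$ and $|g^\top Av|\le\|g\|\sqrt{v^\top Av}$. So the second term is at most $3\|g\|\,v^\top Av/s$ in absolute value. Thus $f_g$ is convex and admissible.

\textbf{The directions.} Let $\Prob_0$ be the law of the game in which every loss is $f_0$. The matrix $\E_0\sum_t\nu(z_t)\nu(z_t)^\top$ has trace at most $T$. Let $V$ be spanned by its $\lceil r\rceil-1$ leading eigenvectors. For every subspace $R\subset V^\perp$,
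\begin{equation}\label{eq:energy}
\E_0\sum_{t=1}^T\|P_R\nu(z_t)\|^2\le T\dim R/r .
\end{equation}

\textbf{The prior.} Put $\kappa=\omega\tau^2$. Take the pair $(G,U)$ given by the hypothesis for this $V$. Let $p_0$ be the law of $U$ and $\mathcal X$ its support. For a law $p$ on $\mathcal X$ and a subspace $R\subset V^\perp$, define
\[
\cL(p,R)=\inf_Y\Big\{\E\|P_R(U-\E[U|Y])\|^2+\frac{\tau^2}h\,\I(U;Y)\Big\},\qquad U\sim p .
\]
The infimum is over all channels from $U$ to $Y$. Channels with finitely many outputs and rational probabilities suffice, so near-minimizers can be chosen measurably.

For $p=p_0$, take $Y$ independent of $G$ given $U$. Then $\I(G;U,Y)\le h$ and $\I(G;Y)\le\I(U;Y)$. Applying (F3) to $U-\E[U|Y]$ and to $\E[U|Y]$ gives
\[
|\E\langle G,U\rangle|\le\sqrt{2h\,\E\|P_{V^\perp}(U-\E[U|Y])\|^2}+\tau\sqrt{2\,\I(U;Y)} .
\]
Squaring and using the hypothesis, we get $\cL(p_0,V^\perp)\ge2\ell\kappa$.

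Choose $(p,R)$ that maximizes $\cL(p,R)-\kappa\ln(1+\dim R)$ to within $\kappa/100$, and put $d=\dim R$. The supremum is at least $\ell\kappa$. So $\cL(p,R)\ge1.9\kappa$, and in particular $d\ge1$. Quantizing $P_RU$ with precision $\sqrt\kappa$ shows that $\cL(p,R)\le\kappa+(\tau^2/h)\,d\ln(3/\sqrt\omega)$. Therefore
\begin{equation}\label{eq:hd}
h\le Cd/\omega^2 .
\end{equation}

From now on $U\sim p$. Let $Y$ be any random element, and let $R_Y\subset R$ be a $Y$-measurable subspace of dimension $\lfloor d/2\rfloor$. We claim that
\begin{equation}\label{eq:irr}
\E\|(P_R-P_{R_Y})(U-\E[U|Y])\|^2+\frac{\tau^2}h\,\I(U;Y)\ \ge\ \frac\kappa3 .
\end{equation}
Let $p_Y$ be the posterior. Since $(1+d)/(1+\lfloor d/2\rfloor)\ge3/2$, the choice of $(p,R)$ gives $\cL(p_Y,R_Y)\le\cL(p,R)-\kappa/3$. Now follow $Y$ by a channel $Y'$ that is nearly optimal for $\cL(p_Y,R_Y)$. Estimate $P_{R_Y}U$ from $(Y,Y')$, and the rest of $P_RU$ from $Y$. By the chain rule for information, $\cL(p,R)$ is at most the left side of \eqref{eq:irr} plus $\E\cL(p_Y,R_Y)$. This proves \eqref{eq:irr}.

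\textbf{The environment.} Let $\bar U_t=\E[U|\cF_{t-1}]$. Let $R_t\subset R$ be spanned by the $\lfloor d/2\rfloor$ leading eigenvectors of the posterior covariance of $P_RU$, and put $\Pi_t=P_R-P_{R_t}$. Call round $t$ \emph{active} if
\[
\sum_{i<t}\|P_R\nu(z_i)\|^2\le b:=\frac{100\,Td}{r\omega}.
\]
With $\gamma=c\,\omega^2$ for a small constant $c$, the loss in round $t$ is $f_{g_t}$, where
\[
g_t=\frac\gamma\tau\,\Pi_t(U-\bar U_t)\,\mathbf 1\{t\text{ is active}\}.
\]
The posterior depends only on past queries and observations, and $\|g_t\|\le2\gamma\le1/3$. So each value of $U$ defines an admissible environment.

\textbf{Information.} After subtracting $f_0(z_t)$ and dividing by $\sigma$, the observation is $\mu_t+\xi_t$, where $\mu_t=-\tau\langle g_t,\nu(z_t)\rangle/\sigma$. Given $\cF_{t-1}$, the shift $\mu_t$ has mean zero, and $|\mu_t|\le2\gamma/\omega\le1$. The posterior covariance has trace at most $\tau^2$, so its eigenvalues on the range of $\Pi_t$ are at most $2\tau^2/d$. Hence
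\[
v_t:=\E[\mu_t^2|\cF_{t-1}]\le\frac{2\gamma^2\tau^2}{d\sigma^2}\,\|P_R\nu(z_t)\|^2\,\mathbf 1\{t\text{ is active}\}.
\]
Use $T\le rh\sigma^2/\tau^2$, $\tau\le\sigma/\omega$ and \eqref{eq:hd}. On every path,
\[
\sum_tv_t\le\frac{2\gamma^2\tau^2}{d\sigma^2}(b+1)\le\frac{C\gamma^2h}{\omega^2},\qquad
\sum_tv_t^2\le\frac{2\gamma^2}{d\omega^2}\sum_tv_t\le\frac{C\gamma^4}{\omega^6}.
\]
By (F4) and the chain rule, the first bound gives $\I(U;\cF_T)\le\omega h/100$. The second bounds the divergence from $\Prob_0$ of the law of the transcript, with $U$ averaged out. By Pinsker's inequality, the two laws are within $\omega/100$ in total variation.

Under $\Prob_0$, some round is inactive with probability at most $\omega/100$, by \eqref{eq:energy}. In our environment this probability is therefore at most $\omega/50$.

\textbf{Regret.} Apply \eqref{eq:irr} to the history before round $t$. The posterior variance is at most $\tau^2$, so
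\[
\E\langle g_t,U\rangle=\frac\gamma\tau\,\E\big[\|\Pi_t(U-\bar U_t)\|^2\,\mathbf 1\{t\text{ is active}\}\big]
\ge\frac{\gamma\kappa}\tau\Big(\frac13-\frac1{100}-\frac1{50}\Big)\ge\frac{\gamma\omega\tau}4 .
\]
Put $\eta=\gamma\omega/8$. The point $\eta U$ lies in $P_F\cS$ and satisfies $\tau\le s(\eta U)\le\tau(1+\eta^2/2)$. Hence
\[
\E f_{g_t}(\eta U)\le\eta^2\tau-\eta\,\E\langle g_t,U\rangle\le-\eta^2\tau .
\]
On the other hand, $\E[g_t|\cF_{t-1}]=0$, so $\E f_{g_t}(z_t)=\E f_0(z_t)\ge0$. Thus for some value of $U$, the average regret against a fixed $u\in\cS$ with $P_Fu=\eta U$ is at least $\eta^2\tau=c\,\omega^6\tau$. \qed

\subsection{Proof of Lemma \ref{lem:round}}

We first show that a posterior can be made sub-Gaussian by revealing a controlled amount of information.

\begin{lemma}\label{lem:split}
Let $U$ have finite support and let $\beta>0$. There is a finite-valued $Z$ with
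\[
\beta\,\E\Var(U|Z)+\I(U;Z)\le\beta\Var(U)
\]
such that $\E[e^{\langle y,\,U-\E[U|Z]\rangle}\mid Z]\le e^{\|y\|^2/(4\beta)}$ for all $y$.
\end{lemma}

\begin{proof}
Let $\Psi(\pi)$ be $\beta\Var(\pi)$ minus the Shannon entropy of $\pi$. Write the law of $U$ as a finite mixture $\sum_i\lambda_i\pi_i$ that minimizes $\sum_i\lambda_i\Psi(\pi_i)$. A minimizer exists by compactness and Carath\'eodory's theorem. Let $Z$ be the index of the component. Comparison with the trivial mixture gives the first claim.

Let $\pi$ be a component, let $\pi'\ll\pi$, and let $v$ be the mean of $\pi'$ minus the mean of $\pi$. Split $\pi=t\pi'+(1-t)\pi_t$ for small $t>0$. By minimality,
\[
0\le t\Psi(\pi')+(1-t)\Psi(\pi_t)-\Psi(\pi)=t\big(\KL(\pi'\|\pi)-\beta\|v\|^2\big)+O(t^2).
\]
So $\KL(\pi'\|\pi)\ge\beta\|v\|^2$. As in \cite{bg}, the Gibbs variational formula now bounds the logarithm of the centered moment generating function by $\sup_v(\langle y,v\rangle-\beta\|v\|^2)=\|y\|^2/(4\beta)$.
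\end{proof}

\textbf{The prior.} Put $a'=\min\{a,\theta\}$ and $R=a'\sqrt k$, so that $\theta\le R\le D$. The vector $a'G_E$ lies in $P_F\cS\cap2R\Ball$ with probability at least $1/2$. It lies in any given ball of radius $cR$ with probability at most $(c\sqrt e)^k$. Hence, for a small $c$, the set $E\cap P_F\cS\cap2R\Ball$ contains a finite $cR$-separated set with at least $e^{4k}$ points. Let $U$ be uniform on it. By Fano's inequality,
\begin{equation}\label{eq:fano}
\I(U;Y)\le k\quad\Longrightarrow\quad\E\Var(U|Y)\ge cR^2 .
\end{equation}

\textbf{The losses.} Put $\beta=k/(8R^2)$, $\tau=8\ell\theta$ and $\gamma=\theta^2/(16\tau R^2)$. For $v,y\in E$ with $\|v\|\le4R$, let
\[
\varphi_v(y)=\max\Big\{\min_{0\le s\le1}\big(\|y-sv\|+s\tau\big)-2\tau,\ -\gamma\langle v,y\rangle\Big\}.
\]
We have $\gamma\|v\|\le1$, $\gamma\tau\le1/2$ and $\gamma\|v\|^2\le\tau$. So $\varphi_v$ is convex and $1$-Lipschitz, with $\varphi_v(0)=0$ and $\varphi_v(v)=-\gamma\|v\|^2$.

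If $|\langle v,y\rangle|\le\tau\|y\|$, the inner minimum equals $\|y\|$. If also $\|y\|\ge4\tau$, the first branch of the maximum is the larger one. Therefore
\begin{equation}\label{eq:hide}
|\langle v,y\rangle|\le\tau\|y\|\quad\Longrightarrow\quad|\varphi_v(y)-\varphi_0(y)|\le\gamma\,|\langle v,y\rangle|\,\mathbf 1\{\|y\|<4\tau\}.
\end{equation}

\textbf{The environment.} Before round $t$, draw a signal $Z_t$ by applying Lemma \ref{lem:split} to the current posterior of $U$. Let $\mathcal G_t$ be generated by the learner's seed, the earlier observations and $Z_1,\dots,Z_t$. Put
\[
\bar U_t=\E[U|\mathcal G_t],\qquad v_t=U-\bar U_t,\qquad f_t(x)=\varphi_{v_t}(P_Ex-\bar U_t).
\]
These losses are admissible. The point $y_t=P_Ez_t-\bar U_t$ is $\mathcal G_t$-measurable, and $\|y_t\|\le3D$.

\textbf{Information.} Given $\mathcal G_t$, each unit marginal of $v_t$ has variance at most $1/(2\beta)$. The premise of \eqref{eq:hide} fails with probability at most $2e^{-\beta\tau^2}\le2e^{-4\ell}$. Hence
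\[
\E\big[(f_t(z_t)-\varphi_0(y_t))^2\mid\mathcal G_t\big]\le\frac{8\gamma^2\tau^2}\beta+72D^2e^{-4\ell}\le\frac{\theta^4}{2kR^2}.
\]
By (F4), each observation adds at most $\theta^4/(4kR^2\sigma^2)$ to the information about $U$. Since $T\le k^2R^2\sigma^2/\theta^4$, all observations together add at most $k/4$.

Consider $\beta$ times the expected posterior variance, plus the information about $U$. This quantity starts at no more than $4\beta R^2=k/2$. The signals do not increase it, by Lemma \ref{lem:split}, and the observations increase it by at most $k/4$. So $\I(U;\mathcal G_t)\le k$ for all $t\le T$.

\textbf{Regret.} We have $\E f_t(z_t)\ge-\gamma\,\E\langle v_t,y_t\rangle=0$. For $u\in\cS$ with $P_Fu=U$, implication \eqref{eq:fano} gives
\[
\E f_t(u)=-\gamma\,\E\|v_t\|^2\le-c\gamma R^2\le-c\,\theta/\ell .
\]
Some value of $U$ therefore gives the required environment and fixed competitor. \qed

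\begin{thebibliography}{99}
\bibitem{bjlr} A. Bakhtiari, K. Jamieson, T. Lattimore, L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.
\bibitem{bls} A. Bakhtiari, T. Lattimore, C. Szepesv\'ari. Thompson sampling for bandit convex optimisation. COLT, 2025.
\bibitem{bg} S. Bobkov, F. G\"otze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. J. Funct. Anal. 163, 1999.
\bibitem{dorn} Y. Dorn, N. Kornilov, N. Kutuzov, A. Nazin, E. Gorbunov, A. Gasnikov. Implicitly normalized forecaster with clipping for linear and non-linear heavy-tailed multi-armed bandits. arXiv:2305.06743, 2023.
\bibitem{eldan} R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. Probab. Theory Related Fields 176, 2020.
\bibitem{flaxman} A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. SODA, 2005.
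\bibitem{foster} D. Foster, A. Rakhlin, A. Sekhari, K. Sridharan. On the complexity of adversarial decision making. NeurIPS, 2022.
\bibitem{gaillard} P. Gaillard, S. Gerchinovitz. A chaining algorithm for online nonparametric regression. COLT, 2015.
\bibitem{gasnikov} A. Gasnikov, E. Krymova, A. Lagunovskaya, I. Usmanova, F. Fedorenko. Stochastic online optimization. Single-point and multi-point non-linear multi-armed bandits. Convex and strongly-convex case. Autom. Remote Control 78, 2017. arXiv:1509.01679.
\bibitem{hezhang} L. He, L. Zhang. Efficient algorithms for bandit convex optimization on general convex bodies. arXiv:2612.04942, 2026.
\bibitem{katz} J. Katz-Samuels, L. Jain, Z. Karnin, K. Jamieson. An empirical process approach to the union bound: practical algorithms for combinatorial and linear bandits. NeurIPS, 2020.
\bibitem{lattimore} T. Lattimore. Bandit Convex Optimisation. Cambridge University Press, 2026. arXiv:2402.06535.
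\bibitem{mp} V. Milman, G. Pisier. Gaussian processes and mixed volumes. Ann. Probab. 15, 1987.
\bibitem{ms} V. Milman, S. Szarek. A geometric lemma and duality of entropy numbers. Geometric Aspects of Functional Analysis, Lecture Notes in Math. 1745, 2000.
\bibitem{mt} mt0-svg. Optimal regret for adversarial bandit convex optimisation in polynomial time. Zenodo, doi:10.5281/zenodo.24115413, 2026.
\bibitem{pisier} G. Pisier. The Volume of Convex Bodies and Banach Space Geometry. Cambridge University Press, 1989.
\bibitem{rh} N. Rajaraman, Y. Han. The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652, 2026.
\bibitem{rz} D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.
\bibitem{shamir} O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. COLT, 2013.
\bibitem{cubic} Stochastic convex optimization with one-point feedback: breaking the cubic barrier on every convex body. arXiv:2612.49284.
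\end{thebibliography}

\end{document}
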